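\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{array}
\usepackage[hidelinks]{hyperref}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\Sens}{\mathrm{Sens}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\clr}{\mathrm{clear}}

\begin{document}

\begin{frontmatter}

\title{One expert at a time: a short proof of the accuracy--safety paradox under panel sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Medical videos are often labelled by a few experts sampled from a larger pool. Xiang, Yu and Xu proved two theorems about such labels. At a fixed overall rate of false confirmation, the most sensitive rule also makes the most errors on the videos that the panel only just rejects, and reducing the Gaussian noise of a recognizer moves its errors towards those videos. Their proofs use monotone likelihood ratios, the Neyman--Pearson lemma, Karlin's composition theorem and Blackwell's comparison of experiments. We prove both theorems in full without these tools. Form the panel by dismissing experts one at a time. Each dismissal lowers the vote count by at most one, so a difference between two rules that changes sign once along the pool's count changes sign at most once along the panel's count. Each theorem follows by applying this observation to a suitable pair of rules. The proof is self-contained, and it allows any continuous noise distribution in place of the Gaussian.
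\end{abstract}

\begin{keyword}
rater disagreement \sep panel sampling \sep single crossing \sep variation diminishing \sep ROC curve
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An automated check of the critical view of safety in gallbladder surgery is usually judged against the votes of a small expert panel. A limit on its overall rate of false confirmation does not say which of the rejected videos will be confirmed. Some were rejected unanimously, while others, the \emph{disputed} videos, fell one vote short of a majority.

\citet{xiang2026} showed that the errors gather on the disputed videos for a structural reason, which they call the accuracy--safety paradox. Their main result (their Theorem~1) is that a single rule maximizes both sensitivity and disputed false confirmation at any given overall rate. Its companion (their Theorem~2) is that both quantities rise as Gaussian recognition noise falls. The two proofs proceed by identifying most powerful tests, which requires a separate monotone likelihood ratio for each statistic and each pair of hypotheses.

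This paper shows that it is enough to follow the signs of one finite sequence. It contributes:
\begin{enumerate}
\item \textbf{One elementary proof of both theorems} (Section~\ref{sec:theory}). A two-term recursion with non-negative coefficients gives Lemma~\ref{lem:dismiss}, and both theorems are direct applications. The complete proofs, including the two limits in the second theorem, are in \ref{app:proofs} and invoke no outside result.
\item \textbf{Weaker hypotheses from the same argument.} The noise may have any continuous distribution (Theorem~\ref{thm:noise}). The comparisons also hold for random panels of Rasch raters of unequal strictness, a case that \citet{xiang2026} leave uncovered (Remark~\ref{rem:rasch}).
\end{enumerate}

\section{Related work}\label{sec:related}

\paragraph{The paradox} The model and both theorems, the second for Gaussian noise, are due to \citet{xiang2026}, whose proofs are the only ones we know. We keep two elementary identities from their paper, \eqref{eq:profile} and \eqref{eq:mix} below. The rest of their argument rests on \citet{neyman1933}, \citet{karlin1956}, \citet{karlin1968} and \citet{blackwell1953}. Section~\ref{sec:discussion} compares the two routes.

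\paragraph{Sign changes} Linear maps that create no new sign changes go back to \citet{schoenberg1930}. \citet{karlin1968} develops their theory, and \citet{brown1981} advocate working with sign changes directly in statistics. The first assertion of Lemma~\ref{lem:dismiss} is a classical instance of this property. Proving it by repeatedly combining neighbouring terms is the corner-cutting method of spline theory \citep{lane1983,micchelli1991}, and the weights in our recursion are those of degree elevation for Bernstein polynomials. Looking at the sign of a threshold rule minus a competitor is the first step in the usual proof of the Neyman--Pearson lemma.

\paragraph{Comparison of noisy scores} The idea of comparing two scores through the crossing of their threshold rules is due to \citet{lehmann1988}. It was developed by \citet{persico2000} and \citet{quah2009}, and recently applied to voting by \citet{ditillio2026}. That literature generally assumes a monotone likelihood ratio, so that threshold rules are optimal. Here the rules are thresholds by definition, and the crossing alone suffices. Our contribution is to combine these known ideas into a short proof of the paradox.

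\section{Problem formulation}\label{sec:problem}

\begin{assumption}[panel sampling; \citealp{xiang2026}]\label{ass:panel}
A random video $X$ determines the number $Q \in \{0,\dots,J\}$ of experts, out of $J$, who would pass it. A panel of $m$ experts, $1 \le m \le J$, is drawn uniformly without replacement, independently of $X$, and $V$ is the number of its members who pass the video. The distribution of $Q$ is arbitrary.
\end{assumption}

\paragraph{Rules and rates} Fix $h \in \{0,\dots,m-1\}$; majority voting is the case $h = \lfloor m/2 \rfloor$. A \emph{rule} $\phi \in \{0,1\}$ is a function of $X$ and of auxiliary randomness independent of the video and the panel. It confirms the video when $\phi = 1$. Its sensitivity and its overall, disputed and clear false-confirmation rates are
\begin{align*}
\Sens(\phi) &= \P(\phi = 1 \mid V > h), & \FR_{\all}(\phi) &= \P(\phi = 1 \mid V \le h),\\
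\FR_{\dis}(\phi) &= \P(\phi = 1 \mid V = h), & \FR_{\clr}(\phi) &= \P(\phi = 1 \mid V < h).
\end{align*}
We assume $\P(V \le h) > 0$, and make claims about the other rates whenever they are defined. A rule has \emph{level} $\alpha$ if $\FR_{\all}(\phi) = \alpha$.

\paragraph{Profiles} The \emph{profile} of a rule is $\psi(q) = \P(\phi = 1 \mid Q = q)$, where any value in $[0,1]$ may be used if $\P(Q = q) = 0$. The law of $V$ given the video and the auxiliary randomness depends only on $Q$, so for any set $A$ of vote counts
\begin{equation}\label{eq:profile}
\P(\phi = 1 \mid V \in A) = \E[\psi(Q) \mid V \in A].
\end{equation}
Splitting the event $\{V \le h\}$ gives, with $\pi = \P(V = h \mid V \le h)$,
\begin{equation}\label{eq:mix}
\FR_{\all} = \pi\,\FR_{\dis} + (1-\pi)\,\FR_{\clr}.
\end{equation}

\section{Theory}\label{sec:theory}

\subsection{Dismissing one expert at a time}

Call a real function $d$ on an ordered set \emph{single-crossing} if no negative value comes after a positive one: $d(k) > 0$ implies $d(l) \ge 0$ for all $l > k$.

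\begin{lemma}[panels preserve a single crossing]\label{lem:dismiss}
Under Assumption~\ref{ass:panel}, if $d$ is single-crossing on $\{0,\dots,J\}$, then $v \mapsto \E[d(Q)\1\{V = v\}]$ is single-crossing on $\{0,\dots,m\}$. If moreover $\E[d(Q) \mid V \le h] > 0$, then
\[
\E[d(Q) \mid V = h] \ge 0 \qquad\text{and}\qquad \E[d(Q) \mid V > h] \ge 0 .
\]
\end{lemma}

The reason (\ref{app:proofs}) is that a count of $k$ after one dismissal can only come from a count of $k$ or $k+1$ before it. Combining neighbours with non-negative weights cannot put a negative term after a positive one.

\subsection{The two theorems}

\begin{theorem}[one rule attains both maxima]\label{thm:ideal}
Under Assumption~\ref{ass:panel}, let $\phi^\star = \1\{Q > q^\star\} + \gamma\,\1\{Q = q^\star\}$ be any threshold rule on $Q$ of level $\alpha \in (0,1)$, where $\gamma \in [0,1]$ is the probability of confirming at $q^\star$. For every rule $\phi$ of level $\alpha$:
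\begin{enumerate}
\item[(i)] $\Sens(\phi^\star) \ge \Sens(\phi)$;
\item[(ii)] $\FR_{\dis}(\phi^\star) \ge \FR_{\dis}(\phi)$;
\item[(iii)] $\FR_{\dis}(\phi^\star) \ge \alpha \ge \FR_{\clr}(\phi^\star)$.
\end{enumerate}
\end{theorem}

The lemma applies because a step from $0$ to $1$ crosses any other profile at most once. It applies to the next theorem because two straight lines of different slopes cross once.

\begin{theorem}[less noise, more disputed errors]\label{thm:noise}
Under Assumption~\ref{ass:panel}, let $S_\sigma = \eta(Q) + \sigma Z$ with $\sigma > 0$ and $\eta$ strictly increasing. Suppose that $Z$ is independent of the video and the panel and has a continuous distribution function. Fix $\alpha \in (0,1)$, and let $\phi_\sigma = \1\{S_\sigma > t_\sigma\}$, where $t_\sigma$ is the least threshold that gives level $\alpha$. For $\sigma < \sigma'$:
\begin{enumerate}
\item[(i)] the receiver operating characteristic (ROC) curve of $S_\sigma$, for $V > h$ against $V \le h$, is nowhere below that of $S_{\sigma'}$, and so has at least the same area under it;
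\item[(ii)] $\Sens(\phi_\sigma) \ge \Sens(\phi_{\sigma'})$;
\item[(iii)] $\FR_{\dis}(\phi_\sigma) \ge \FR_{\dis}(\phi_{\sigma'})$;
\item[(iv)] $\FR_{\clr}(\phi_\sigma) \le \FR_{\clr}(\phi_{\sigma'})$.
\end{enumerate}
Moreover, $\lim_{\sigma \to \infty} \FR_{\dis}(\phi_\sigma) = \alpha$ and $\lim_{\sigma \to 0} \FR_{\dis}(\phi_\sigma) = \FR_{\dis}(\phi^\star)$.
\end{theorem}

The threshold $t_\sigma$ exists because $\P(S_\sigma > t \mid V \le h)$ falls continuously from $1$ to $0$. For standard Gaussian $Z$ it falls strictly, so only one threshold has level $\alpha$, and the statement is exactly Theorem~2 of \citet{xiang2026}.

\begin{remark}[random panels of unequal raters]\label{rem:rasch}
Suppose instead that the video determines a real trait $\theta$ and that, given the video, each expert $e$ passes it independently with probability $1/(1 + \exp(b_e - \theta))$ \citep{rasch1960}. If the panel is drawn uniformly, independently of the video and the judgements, then Theorem~\ref{thm:ideal} and Theorem~\ref{thm:noise}(i)--(iv) hold with $\theta$ in place of $Q$. Only the starting point of the recursion has to be checked (\ref{app:proofs}). The case $J = m$ is the fixed panel treated by \citet{xiang2026}, whose exponential-family formula we reuse; \citet{grayson1988} studies sums of votes under general monotone response curves.
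\end{remark}

\section{Discussion}\label{sec:discussion}

\paragraph{What has been removed} Table~\ref{tab:compare} lists the steps of the two proofs beyond the shared identities \eqref{eq:profile} and \eqref{eq:mix}. The present proof uses neither the hypergeometric formula nor a noise density. It forms no likelihood ratio, so vanishing probabilities at the ends of the hypergeometric support need no separate treatment. The second theorem, which originally required total positivity and garbling on top of the tools for the first, now comes from the same lemma.

\begin{table}[!tb]
\centering
\caption{Steps in the two proofs. TP$_2$: totally positive of order 2.}\label{tab:compare}
\footnotesize
\begin{tabular}{L{0.17\textwidth}L{0.44\textwidth}L{0.28\textwidth}}
\toprule
 & \citet{xiang2026} & This paper \\
\midrule
Panel & Ratio of hypergeometric probabilities, its monotonicity and its support & Signs in recursion \eqref{eq:rec} \\
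\addlinespace
Theorem~\ref{thm:ideal} & Monotonicity of two pooled likelihood ratios; Neyman--Pearson lemma for each; stochastic dominance & A step crosses any profile at most once \\
\addlinespace
Theorem~\ref{thm:noise}, (i)--(iv) & Gaussian kernel is TP$_2$; Bayes reversal; composition theorem; pooled ratios and Neyman--Pearson lemma again; Gaussian convolution; garbling & Two lines cross once \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why the shape of the noise is irrelevant} \citet{xiang2026} note that their argument extends to noise whose kernel is TP$_2$ and for which a noisier score is a garbling of a less noisy one. Both conditions serve to show that thresholding $S_\sigma$ does at least as well as \emph{every} rule based on $S_{\sigma'}$. The theorem compares it with just one such rule, and that comparison needs neither condition. It holds, for example, for Cauchy noise and for multimodal noise.

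\paragraph{Limitations} The original proof also shows that thresholding a Gaussian score is optimal among all rules based on that score. This fact is part of neither theorem, and we neither use nor reprove it. The finite-sample calibration guarantee and the experiments of \citet{xiang2026} are separate from the paradox theorems and are not treated here.

\section{Conclusion}\label{sec:conclusion}

The profile of the ideal recognizer, or of a less noisy one, crosses that of its competitor at most once, from below, and dismissing experts preserves this pattern. If the two rules confirm equally many rejected videos, the sharper rule cannot be behind at the highest rejected vote count, which is where the disputed videos lie. This accounts for both theorems.

\appendix

\section{Proofs}\label{app:proofs}

\paragraph{Proof of Lemma~\ref{lem:dismiss}} Draw the panel by dismissing one uniformly chosen expert at a time until $m$ remain. Let $Q_n$ be the number who pass the video when $n$ remain, so that $Q_J = Q$ and $Q_m = V$, and put
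\[
w_n(k) = \E[d(Q)\1\{Q_n = k\}], \qquad 0 \le k \le n .
\]
The sequence $w_J(k) = d(k)\,\P(Q = k)$ is single-crossing. Given the video and the earlier dismissals, the next dismissal lowers the count by one with probability $Q_n/n$ and otherwise leaves it unchanged. Hence
\begin{equation}\label{eq:rec}
w_{n-1}(k) = \frac{n-k}{n}\,w_n(k) + \frac{k+1}{n}\,w_n(k+1), \qquad 0 \le k < n .
\end{equation}
Suppose that $w_n$ is single-crossing and $w_{n-1}(k) > 0$. Then $w_n(k)$ or $w_n(k+1)$ is positive. In either case $w_n(l) \ge 0$ for all $l > k$, so $w_{n-1}(l) \ge 0$ for all $l > k$ by \eqref{eq:rec}. By induction, $w_m$ is single-crossing.

If $\E[d(Q) \mid V \le h] > 0$, then $w_m(k) > 0$ for some $k \le h$. Thus $w_m(l) \ge 0$ for all $l \ge h$, which gives both inequalities. \qed

\paragraph{Proof of Theorem~\ref{thm:ideal}} \emph{Parts (i) and (ii).} Let $\psi^\star$ and $\psi$ be the profiles of $\phi^\star$ and $\phi$, and let $0 < \lambda < 1$. The function $d = \psi^\star - \lambda\psi$ is at most $0$ below $q^\star$ and at least $0$ above it, so it is single-crossing. By \eqref{eq:profile}, $\E[d(Q) \mid V \le h] = (1-\lambda)\alpha > 0$. Lemma~\ref{lem:dismiss} gives
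\[
\Sens(\phi^\star) \ge \lambda\,\Sens(\phi), \qquad \FR_{\dis}(\phi^\star) \ge \lambda\,\FR_{\dis}(\phi).
\]
Let $\lambda \uparrow 1$.

\emph{Part (iii).} Apply (ii) to the rule that ignores the video and confirms with probability $\alpha$. This gives $\FR_{\dis}(\phi^\star) \ge \alpha$, and then $\FR_{\clr}(\phi^\star) \le \alpha$ by \eqref{eq:mix}. \qed

\paragraph{Proof of Theorem~\ref{thm:noise}} The function $G(x) = \P(x + Z > 0)$ is non-decreasing and, being a continuous distribution function, uniformly continuous. The rule $\1\{S_\sigma > t\}$ has profile $G((\eta(q) - t)/\sigma)$.

\emph{Parts (i)--(iv).} For $t < t_\sigma$, put
\[
d(q) = G\Bigl(\frac{\eta(q) - t}{\sigma}\Bigr) - G\Bigl(\frac{\eta(q) - t_{\sigma'}}{\sigma'}\Bigr).
\]
If $d(q) > 0$, the first argument exceeds the second at $q$. Since $1/\sigma > 1/\sigma'$, it does so at every larger $q$, and $d$ is single-crossing. Since $t < t_\sigma$, the first rule has level greater than $\alpha$, so $\E[d(Q) \mid V \le h] > 0$. Applying Lemma~\ref{lem:dismiss} and letting $t \uparrow t_\sigma$ gives (ii) and (iii). Part (iv) follows from (iii) and \eqref{eq:mix}. The height of the ROC curve of $S_\sigma$ at $\alpha$ is $\Sens(\phi_\sigma)$, so (i) is (ii) for every $\alpha \in (0,1)$.

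\emph{Limits.} Let $\psi_\sigma$ be the profile of $\phi_\sigma$. As $\sigma \to \infty$, the arguments of $G$ at different $q$ differ by at most $(\eta(J) - \eta(0))/\sigma \to 0$, so $\max\psi_\sigma - \min\psi_\sigma \to 0$. Both $\alpha$ and $\FR_{\dis}(\phi_\sigma)$ are averages of $\psi_\sigma$ by \eqref{eq:profile}, so their difference tends to $0$.

For $\sigma \to 0$, fix $q < q'$ and put $\Delta = (\eta(q') - \eta(q))/2 > 0$. Either $t_\sigma \ge \eta(q) + \Delta$ or $t_\sigma \le \eta(q') - \Delta$, so
\[
\min\{\psi_\sigma(q),\, 1 - \psi_\sigma(q')\} \le \P(\sigma|Z| \ge \Delta) \to 0 .
\]
Every limit point of $\psi_\sigma$ in the compact cube $[0,1]^{J+1}$ therefore equals $1$ after its first positive entry, and by \eqref{eq:profile} it is the profile of a threshold rule of level $\alpha$. By Theorem~\ref{thm:ideal}(ii), all such rules have the same disputed rate, namely the maximum $\FR_{\dis}(\phi^\star)$. Hence $\FR_{\dis}(\phi_\sigma)$ converges to it. \qed

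\paragraph{Proof of Remark~\ref{rem:rasch}} Let $Q$ still count the experts in the pool who pass the video. Multiplying the probabilities of the judgements and summing over those with $k$ passes gives $\P(Q = k \mid X) = c_k \exp(k\theta)/C(\theta)$, with constants $c_k > 0$ and $C(\theta) = \prod_e (1 + \exp(\theta - b_e))$. In particular \eqref{eq:profile} holds with $\theta$ in place of $Q$.

Let $d$ be bounded, measurable and single-crossing on $\mathbb{R}$, and put $w_n(k) = \E[d(\theta)\1\{Q_n = k\}]$. We claim that $w_J$ is single-crossing. This is clear unless $d$ takes both signs, in which case there is a real $\theta_0$ with $(\theta - \theta_0)\,d(\theta) \ge 0$ everywhere. Then
\[
w_J(k) = c_k \exp(k\theta_0)\;\E\bigl[d(\theta)\exp\bigl(k(\theta - \theta_0)\bigr)/C(\theta)\bigr].
\]
The integrand is bounded and non-decreasing in $k \in \{0,\dots,J\}$, which proves the claim. Recursion \eqref{eq:rec} is unchanged, so Lemma~\ref{lem:dismiss} holds for $d(\theta)$. The proofs of Theorem~\ref{thm:ideal} and Theorem~\ref{thm:noise}(i)--(iv) now apply as written, with bounded convergence giving continuity in $t$. \qed

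\end{document}
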